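# A VOLUME PROOF OF THE HOMOTOPY-SMOOTHING THEOREM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wan and Cho gave a convergence theorem for a homotopy method for smooth equilibrium problems on closed convex subsets of $\mathbb{R}^n$, with a bifunction convex in its second variable. Given a coercivity condition and a suitable $C^2$ smoothing of the metric projection, almost every starting point generates a bounded smooth path whose limit points project to solutions. We prove this theorem under the same hypotheses, without Sard's theorem or the classification of one-dimensional manifolds. A determinant identity shows that the time needed to traverse a path, integrated over a ball of starting points, equals the volume swept out by the paths. This volume is finite, so almost every path reaches its end.

*2020 Mathematics Subject Classification.* 90C33, 65H20, 65K05.

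*Key words and phrases.* Equilibrium problem, normal equation, smoothing homotopy, volume-preserving map.

## 1. Introduction

Fix a nonempty closed convex set $K\subseteq\mathbb{R}^n$ and a function $F:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$. Our standing hypotheses are that, for every $x\in K$, the function $F(x,\cdot)$ is convex and $C^1$ on $\mathbb{R}^n$ with $F(x,x)=0$, and that
$$T(x)=F'_y(x,y)|_{y=x}$$
is a $C^2$ mapping on $\mathbb{R}^n$. The *equilibrium problem* (EP) asks for a point $x\in K$ with
$$F(x,y)\ge 0\qquad\text{for all }y\in K.$$
We write $\Theta$ for the set of such points. This format, due to Blum and Oettli [1], covers optimization problems, variational inequalities and complementarity problems.

Smooth homotopy methods that succeed from almost every starting point go back to the 1970s, notably to Kellogg, Li and Yorke [11] and Chow, Mallet-Paret and Yorke [5]. For variational inequalities, Chen and Ye [3] combined homotopy with smoothing under box constraints, and Xu, Yu and Feng [15] treated unbounded sets with an interior starting point. Fan and Yu [6] allowed almost any starting point in $\mathbb{R}^n$ by smoothing Robinson's normal equation [13]. Zhou and Yu [16] constructed a smoothing of the projection onto polyhedra for the same purpose. More recently, Sun [14] has developed a different path-following scheme on polytopes.

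Chen, Wan and Cho [2, Theorem 2.8] carried the approach of [6, 16] over to (EP). Their argument combines a boundedness lemma with three results of differential topology: the parameterized Sard theorem, the inverse image theorem and the classification of one-dimensional manifolds. Sard's theorem is needed there for $C^2$ mappings from $\mathbb{R}^{n+1}$ to $\mathbb{R}^n$, the lowest integer order of smoothness at which it holds.

The purpose of this note is to prove their theorem with none of these three results, and with no fixed point theorem or degree theory in their place. We use only multivariable calculus and the basic theorem on ordinary differential equations. We solve the homotopy equation for the starting point and follow its solutions by a differential equation. The mapping
$$(\text{starting point},\ \text{time})\longmapsto\text{position}$$
is then injective with Jacobian determinant $-1$. Paths confined to a bounded set can therefore run forever only from a null set of starting points.

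Several ingredients are classical. Viewing the paths as level curves of one mapping is the idea of [11], and our differential equation is the "basic differential equation" of Garcia and Zangwill [8]. The principle that an incompressible flow cannot keep feeding a region of finite volume underlies Poincaré's recurrence theorem and the no-capture theorems of Schwarzschild and Littlewood (see [4, 7] for related results). Milnor [12] and Kannai [10] used integrals of Jacobians to prove Brouwer's theorem. Our contribution is the use of volume to obtain the homotopy path itself, for which we know no earlier source, together with a direct form of the boundedness estimate of [2].

## 2. Main results

Let $\Pi_K$ be the metric projection onto $K$. It is continuous and satisfies
$$\langle \Pi_K(x)-x,\ y-\Pi_K(x)\rangle\ge 0\qquad(x\in\mathbb{R}^n,\ y\in K).\tag{2.1}$$
Its smoothing $s$ is subject to the conditions of [2, Assumption 2.3].

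**Assumption 2.1.** There are constants $c,\gamma>0$ such that, for all $x\in\mathbb{R}^n$ and $l\in[0,1]$:

1. $\|s(x,l)-\Pi_K(x)\|\le cl$;
2. $\langle \Pi_K(x)-x,\ s(x,l)-\Pi_K(x)\rangle\le\gamma l$;
3. $s(x,l)\in K$;
4. $s$ is $C^2$ on $\mathbb{R}^n\times(0,1]$;
5. $s(x,0)=\Pi_K(x)$.

For a starting point $x^0\in\mathbb{R}^n$, the *smooth homotopy equation* (SHE) is
$$H(x,l):=(1-l)\big[T(s(x,l))+x-s(x,l)\big]+l(x-x^0)=0.\tag{2.2}$$
For $0<l\le1$, it is equivalent to $G(x,l)=x^0$, where
$$G(x,l):=x+\frac{1-l}{l}\big[T(s(x,l))+x-s(x,l)\big].\tag{2.3}$$
The mapping $G$ is $C^2$, does not depend on $x^0$, and satisfies $G(x,1)=x$. For $r>0$, put
$$W_r=\{(x,l)\in\mathbb{R}^n\times(0,1]:\ \|G(x,l)\|\le r\}.\tag{2.4}$$

We write $J$ for the Jacobian matrix and $\operatorname{vol}$ for Lebesgue measure in $\mathbb{R}^{n+1}$. We recall one textbook result.

**Lemma 2.2** (Basic Theorem on Differential Equations [9, Chapters II and V]). *Let $V$ be a $C^1$ vector field on an open set $\Omega\subseteq\mathbb{R}^m$. For each $u_0\in\Omega$, the problem $\dot u=V(u)$, $u(0)=u_0$ has a unique maximal solution. The mapping $(u_0,t)\mapsto u(t)$ has an open domain and is $C^1$. If the interval of existence of $u$ has a finite right endpoint $\tau$ and $Q\subseteq\Omega$ is compact, then $u(t)\notin Q$ for all $t$ sufficiently close to $\tau$.*

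The following is [2, Theorem 2.8], with the meaning of "determines a smooth curve" made explicit.

**Theorem 2.3.** *Let $K$ and $F$ satisfy the standing hypotheses, and let Assumption 2.1 hold. Suppose that $B_0,B_1\subseteq K$ are nonempty bounded sets and that every $x\in K\setminus B_1$ admits a point $z\in B_0$ with*
$$\langle T(x),x-z\rangle>0.$$
*Then:*

1. *$\Theta\neq\emptyset$.*
2. *For almost every $x^0\in\mathbb{R}^n$, the connected component $\Gamma$ of $(x^0,1)$ in the solution set of (SHE) in $\mathbb{R}^n\times(0,1]$ is a bounded smooth curve. It has an injective $C^2$ parametrization $(x(t),l(t))$, $0\le t<\tau$, with nonzero velocity, which starts at $(x^0,1)$ and satisfies $l(t)\to0$ as $t\to\tau$. Its limit set $L\times\{0\}$ as $t\to\tau$ is nonempty, and every $\hat x\in L$ satisfies $H(\hat x,0)=0$ and $\Pi_K(\hat x)\in\Theta$.*

Two lemmas precede the proof. The first confines the paths and the second constructs them.

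**Lemma 2.4.** *Under the hypotheses of Theorem 2.3, every set $W_r$ is bounded.*

*Proof.* By increasing $r$, we may assume that $\|y\|\le r$ on $B_0\cup B_1$. Let $(x,l)\in W_r$, and write $a=G(x,l)$, $s=s(x,l)$ and $p=\Pi_K(x)$. Equation (2.2) with $x^0=a$ reads
$$s-x=(1-l)T(s)+l(s-a).\tag{2.5}$$
Since $T$ is continuous and $\|a\|\le r$, it suffices to bound $s$.

If $\|s\|>r$, then $s\in K\setminus B_1$. Choose $z\in B_0$ with $\langle T(s),s-z\rangle>0$, and put $d=\|s-z\|$. By (2.5), Assumption 2.1 (1), (2) and (2.1),
$$
\begin{aligned}
l(d^2-2rd)&\le l\langle s-a,s-z\rangle\le\langle s-x,s-z\rangle\\
&=\langle s-p,s-z\rangle+\langle p-x,s-p\rangle+\langle p-x,p-z\rangle\\
&\le l(cd+\gamma).
\end{aligned}
$$
Cancelling $l$ gives $d^2\le(2r+c)d+\gamma$. Hence $\|s\|\le d+r\le 3r+c+\sqrt\gamma$. $\square$

**Lemma 2.5.** *Let $G:\mathbb{R}^n\times(0,1]\to\mathbb{R}^n$ be any $C^2$ mapping with $G(x,1)=x$ for which the sets (2.4) are bounded. Then, for almost every $a\in\mathbb{R}^n$, the connected component of $(a,1)$ in*
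$$Z_a=\{(x,l)\in\mathbb{R}^n\times(0,1]:G(x,l)=a\}$$
*is the image of an injective $C^2$ curve $(x(t),l(t))$, $0\le t<\tau$, with nonzero velocity, which starts at $(a,1)$ and satisfies $l(t)\to0$ as $t\to\tau$.*

*Proof.* To work on an open set, extend $G$ to a $C^2$ mapping on $\Omega=\mathbb{R}^n\times(0,4/3)$. For instance, the formula $G(x,1+h)=6G(x,1-h)-8G(x,1-2h)+3G(x,1-3h)$ matches all derivatives of order at most two at $l=1$.

Define a vector field $V$ on $\Omega$ by
$$\langle V,w\rangle=-\det\begin{pmatrix}JG\\ w^{\top}\end{pmatrix}\qquad(w\in\mathbb{R}^{n+1}).\tag{2.6}$$
Its components are signed minors of $JG$, so it is $C^1$. Taking for $w$ the rows of $JG$ gives $JG\,V=0$. On the hyperplane $l=1$, the last component of $V$ is $-\det G'_x=-1$.

Let $t\mapsto\Phi(a,t)$ be the maximal solution of $\dot u=V(u)$ with $u(0)=(a,1)$, and let $\tau(a)\in(0,\infty]$ be the right endpoint of its interval of existence. By Lemma 2.2, $\Phi$ is $C^1$ on an open set $D\subseteq\mathbb{R}^{n+1}$. Each solution is $C^2$ in $t$, because $V$ is $C^1$. Since $JG\,V=0$,
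$$G(\Phi(a,t))=a.\tag{2.7}$$

*Step 1: $\Phi$ is injective.* Along a solution, $\dot l=-1$ whenever $l=1$. Two consecutive crossings of this hyperplane cannot both be downward, so the solution meets it only at $t=0$, and $l\le1$ exactly when $t\ge0$. Suppose that $\Phi(a,t)=\Phi(b,t')$. Then $a=b$ by (2.7). Uniqueness of solutions gives $\Phi(a,t'-t)=(a,1)$, and so $t'=t$. Moreover, $V\ne0$ along each of these solutions, since a solution through a zero of $V$ is constant.

*Step 2: $\Phi$ preserves volume.* Differentiating (2.7) and using $\Phi'_t=V$, we obtain
$$\begin{pmatrix}JG\\ V^{\top}\end{pmatrix}J\Phi=\begin{pmatrix}\mathbf I&0\\ *&\|V\|^2\end{pmatrix},$$
where $JG$ and $V$ are evaluated at $\Phi(a,t)$. By (2.6), the first factor has determinant $-\|V\|^2\neq0$. Therefore
$$\det J\Phi=-1.$$

*Step 3: almost every solution tends to $l=0$.* By (2.7) and Step 1, $\Phi$ maps the open set
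$$D_r=\{(a,t):\|a\|<r,\ 0<t<\tau(a)\}$$
injectively into $W_r$. Tonelli's theorem and the change of variables formula give
$$\int_{\|a\|<r}\tau(a)\,da=\operatorname{vol}D_r=\operatorname{vol}\Phi(D_r)\le\operatorname{vol}W_r<\infty.\tag{2.8}$$
Letting $r=1,2,\dots$, we see that $\tau(a)<\infty$ for almost every $a$.

Fix such an $a$ and take $r>\|a\|$. For $t\ge0$, the solution stays in $W_r$. By Lemma 2.2, for each $\varepsilon>0$ it eventually stays outside the compact set $W_r\cap\{l\ge\varepsilon\}$. Thus $l(t)\to0$ as $t\to\tau(a)$.

Finally, the connected set $\Gamma=\{\Phi(a,t):0\le t<\tau(a)\}$ is closed in $Z_a$, because $l(t)\to0$. It is also open in $Z_a$, because $\Gamma=Z_a\cap\Phi(D)$ and $\Phi(D)$ is open by the inverse function theorem. Hence $\Gamma$ is the component of $(a,1)$. $\square$

*Proof of Theorem 2.3.* By Lemma 2.4, we may apply Lemma 2.5 to the mapping (2.3). This gives the curve $\Gamma$ for almost every $x^0$. It lies in the bounded set $W_r$ for $r>\|x^0\|$, so its limit set $L\times\{0\}$ is nonempty.

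Let $\hat x\in L$, put $p=\Pi_K(\hat x)$, and choose $(x^k,l_k)\in\Gamma$ tending to $(\hat x,0)$. By Assumption 2.1 (1), (5) and the continuity of $\Pi_K$, we have $s(x^k,l_k)\to p=s(\hat x,0)$. Passing to the limit in (2.2) yields
$$H(\hat x,0)=T(p)+\hat x-p=0.$$
For every $y\in K$, the convexity of $F(p,\cdot)$ and (2.1) now give
$$F(p,y)\ge F(p,p)+\langle T(p),y-p\rangle=\langle p-\hat x,y-p\rangle\ge0.$$
Thus $p\in\Theta$, which proves both (2) and (1). $\square$

**Remark 2.6.**

(1) Lemma 2.4 uses the same inequalities as [2, Lemma 2.10]. The proof there selects an unbounded sequence $(x^m,l_m)\in\Gamma$ with $\inf_m l_m>0$. It therefore does not address escape to infinity as $l\to0$, which must be excluded to obtain $L\neq\emptyset$. Cancelling the common factor $l$ covers that case and removes the need for sequences.

(2) The conclusion of Lemma 2.5 is of the classical type found in [5, 11], and only its proof differs. Uniqueness for the differential equation keeps each solution away from the singular points of $G$, which are the zeros of $V$. Inequality (2.8) shows that almost no solution stalls. We do not show that $0$ is a regular value of $H$ on the other components of its zero set, as [2, Lemma 2.9] does, since the theorem makes no assertion about them.

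The next example shows what can happen at an exceptional starting point.

**Example 2.7.** Let $K=\mathbb{R}$, $s(x,l)=x$ and $F(x,y)=(x^3-x)(y-x)$. The hypotheses of Theorem 2.3 hold with $B_0=\{0\}$ and $B_1=[-1,1]$. For $x^0=0$, (SHE) becomes
$$x\big[(1-l)x^2+2l-1\big]=0,$$
and its solution set branches at $(0,1/2)$. The solution $\Phi(0,t)$ satisfies $x=0$ and $\dot l=(1-2l)/l$. It tends to the branch point without reaching it, so $\tau(0)=\infty$.

The proof also bounds the measure of the set of slow starting points. Time here is that of the field (2.6), not arc length.

**Corollary 2.8.** *Under the hypotheses of Theorem 2.3, for almost every $x^0$ the path $\Gamma$ is traced in a finite time $\tau(x^0)$ by the solution of*
$$(\dot x,\dot l)=V(x,l),\qquad x(0)=x^0,\quad l(0)=1,$$
*where $V$ is given by (2.3) and (2.6). For all $r,t>0$, the set $\{x^0:\|x^0\|<r,\ \tau(x^0)>t\}$ has $n$-dimensional Lebesgue measure at most $\operatorname{vol}(W_r)/t$.*

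*Proof.* The first assertion is the construction in Lemma 2.5. The second follows from (2.8) by Markov's inequality. $\square$

## References

[1] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[2] J.-W. Chen, Z. Wan and Y. J. Cho, *A non-interior point homotopy-smoothing methods for solving equilibrium problems*, J. Nonlinear Convex Anal. **16** (2015), 437–446.

[3] X. Chen and Y. Ye, *On homotopy-smoothing methods for box-constrained variational inequalities*, SIAM J. Control Optim. **37** (1999), 589–616.

[4] P. R. Chernoff, *The quantum n-body problem and a theorem of Littlewood*, Pacific J. Math. **70** (1977), 117–123.

[5] S. N. Chow, J. Mallet-Paret and J. A. Yorke, *Finding zeros of maps: Homotopy methods that are constructive with probability one*, Math. Comp. **32** (1978), 887–899.

[6] X. Fan and B. Yu, *A smoothing homotopy method for solving variational inequalities*, Nonlinear Anal. **70** (2009), 211–219.

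[7] S. Fleischer and A. Knauf, *Improbability of wandering orbits passing through a sequence of Poincaré surfaces of decreasing size*, arXiv:1802.08566 (2018).

[8] C. B. Garcia and W. I. Zangwill, *Pathways to Solutions, Fixed Points and Equilibria*, Prentice-Hall, Englewood Cliffs, 1981.

[9] P. Hartman, *Ordinary Differential Equations*, Wiley, New York, 1964.

[10] Y. Kannai, *An elementary proof of the no-retraction theorem*, Amer. Math. Monthly **88** (1981), 264–268.

[11] R. B. Kellogg, T. Y. Li and J. A. Yorke, *A constructive proof of the Brouwer fixed-point theorem and computational results*, SIAM J. Numer. Anal. **13** (1976), 473–483.

[12] J. Milnor, *Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem*, Amer. Math. Monthly **85** (1978), 521–524.

[13] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. **17** (1992), 691–714.

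[14] H. Sun, *A path-following framework on fiber bundle for variational inequalities*, arXiv:2606.00778 (2026).

[15] Q. Xu, B. Yu and G. C. Feng, *Homotopy methods for solving variational inequalities in unbounded sets*, J. Global Optim. **31** (2005), 121–131.

[16] Z. Zhou and B. Yu, *A smoothing homotopy method for variational inequality problems on polyhedral convex sets*, J. Global Optim. **58** (2014), 151–168.
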